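# Self-Tuning Drives Leaky V-trace to the Edge of Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Self-Tuning Actor-Critic (STAC; Zahavy et al., 2020) adapts the leak of its leaky V-trace targets by metagradients, in order to balance variance against contraction. We determine which balance this rule reaches for a tabular critic with step size $h$ and trajectories of length $n$. Suppose that importance sampling has variance of order $\kappa_1^n$ with $\kappa_1>1$, and that the clipping bias is small relative to the reward noise. Untuned V-trace then has long-run squared error of order $h$. We prove that slow self-tuning gives error of exact order $\min\{\sqrt h+1/n,\ h\kappa_1^n\}$. For long trajectories, the metaparameters settle within $O(\sqrt h)$ of the boundary beyond which the untruncated target has infinite variance. With STAC's Adam meta optimizer, the expected error stays above a constant independent of $h$ once $n\gtrsim\log(1/h)$. When clipping is unbiased, an independent outer batch restores the order $h$.

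## 1 Introduction

Multi-step off-policy learning must decide how much of each importance weight to keep. Keeping all of it can make the variance exponential in the trajectory length (Glynn and Iglehart, 1989). Clipping it, as V-trace does (Espeholt et al., 2018), costs contraction and may add bias (Rowland et al., 2020). Zahavy et al. (2020) introduced *leaky V-trace*, which interpolates between these choices, and let a metagradient choose the interpolation. They observed that their agent moves towards importance sampling late in training. We ask where this rule takes the leak, and what it does to the critic's error.

Finite-sample analyses of V-trace and its relatives treat fixed coefficients (Chen et al., 2021a,b). Studies of metagradient bias concern the estimation of the metagradient (Liu et al., 2022; Vuorio et al., 2022) or a mismatch of discount factors (Bonnet et al., 2022). Our question turns on another feature of STAC: its inner and outer losses share a batch. Xu et al. (2018) cautioned that such reuse correlates the noise in the two losses, and Metz et al. (2019) observed related overfitting in learned optimizers. The closest theorem we know is due to Wang et al. (2021). For step-size tuning in underdetermined least squares, they prove a constant gap between tuning on training data and on validation data. They also show that tuning on training data is nearly optimal when samples are plentiful.

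Our contributions are as follows. **First,** we give matching upper and lower bounds on the long-run error of the coupled stochastic iteration, when the leak, the trace parameter and the loss coefficient are tuned together. Its ratio to the error of untuned V-trace is unbounded for every batch size, even with one state. This happens although STAC caps the effective step size: the metagradient increases the variance of the targets instead.

**Second,** we analyze Adam with the constants used in STAC. Its normalization suppresses the rare metagradients that oppose the leak, which leaves an error floor independent of the step size.

**Finally,** we show that batch reuse is the cause, by proving that the effect disappears under online cross-validation (Sutton, 1992; Xu et al., 2018).

## 2 Background

Consider a finite MDP with states $\mathcal X$, kernel $P$, discount $\gamma\in(0,1)$, target policy $\pi$ and behaviour policy $\mu$. Assume that $\mu>0$ wherever $\pi>0$, and that the state chain under $\pi$ is irreducible. Rewards are $r_s=\bar r(x_s,a_s)+\varepsilon_s$. The noise $\varepsilon_s$ is i.i.d., bounded, centred, independent of the states and actions, and has variance $\nu>0$. Each iteration draws a new batch of $m$ independent trajectories of length $n$ under $\mu$, started from a distribution $d>0$.

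**Leaky V-trace.** As in STAC, both truncation levels equal 1 and there is one mixing coefficient $\alpha$. Call $\ell=1-\alpha$ the *leak*, and put

$$w=\pi/\mu,\qquad u=\min(1,w),\qquad k=w-u,\qquad \rho=u+\ell k .$$

With $\delta_s(V)=r_s+\gamma V(x_{s+1})-V(x_s)$, the leaky V-trace target at $x_0$ is $V(x_0)+e(V)$, where

$$e(V)=\sum_{s<n}W_s\delta_s(V),\qquad W_s=(\gamma\lambda)^s\rho_0\cdots\rho_s .$$

Its fixed point $V^\ell$ is the unique solution of $\mathbb E[\rho_0\delta_0(V)\mid x_0]=0$. This is the value function of the policy proportional to $\mu\rho$, and it is smooth in $\ell\in[0,1]$.

**Metagradients.** The metaparameters are $\eta=(\ell,\lambda,g)$, where $g$ is the value loss coefficient. Each is the sigmoid of a logit, $\eta_j=\sigma(\xi_j)$. The inner update is

$$V_{t+1}=V_t+hG(V_t;\eta_t),\qquad G(V;\eta)=\frac gm\sum_{i=1}^m e^i(V)\,\mathbf 1_{x_0^i}. \tag{1}$$

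The outer loss is the V-trace value loss, which has $\eta=(0,1,1)$. We mark its quantities with a superscript $\mathrm o$. Following Algorithm 2 of Zahavy et al., it is evaluated at $V_{t+1}$ on the same batch, with gradients stopped through its targets. The negative metagradient with respect to $\xi_j$ is therefore

$$y_{t,j}=h\,\sigma'(\xi_{t,j})\,\Gamma_{t,j},\qquad \Gamma_{t,j}=\big\langle \partial_jG(V_t;\eta_t),\,G^{\mathrm o}(V_{t+1})\big\rangle, \tag{2}$$

where $\partial_j=\partial/\partial\eta_j$.

This model isolates the critic of STAC. The policies and the discount are fixed, the inner optimizer is SGD, and each trajectory updates its first state.

## 3 Self-tuned leaky V-trace critics

The variance of the target is governed by one number. Define

$$Q_\ell(x,x')=\sum_a\mu(a|x)\rho(x,a)^2P(x'|x,a),\qquad \kappa(\eta)=\gamma^2\lambda^2\,\mathrm{spr}(Q_\ell),$$

where spr is the spectral radius, and let

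$$S=\sum_{s<n}\kappa^s,\qquad U=\sum_{s<n}(s+1)\kappa^s .$$

At $V^\ell$ the target has variance of order $S$. This stays bounded as $n\to\infty$ exactly when $\kappa<1$, so we call $\kappa=1$ the *edge*. The function $\kappa$ is continuous, nondecreasing in $\ell$ and $\lambda$, and at most $\gamma^2$ when $\ell=0$. Let $\kappa_1$ be its value at $\ell=\lambda=1$. We measure the clipping bias by

$$q=\max_{\ell,x}\big|\mathbb E[k_0\delta_0(V^\ell)\mid x_0=x]\big|.$$

We assume throughout:

- **(A1)** $\kappa_1>1$.
- **(A2)** $\nu\ge K(q+mq^2)$, where $K$ is fixed in the proof of Lemma 2 and depends on neither $m$ nor the noise.

(A1) describes the problems for which clipping is needed. (A2) holds for any pair of policies if the rewards are noisy enough. It holds for every $\nu>0$ and every $m$ when $q=0$, and in that case $V^\ell=V^\pi$ for all $\ell$. Every deterministic $\pi$ has $q=0$, since $\rho$ and $k$ are then multiples of $w$ in each state. Such a policy satisfies (A1) if $\mu$ takes its action with probability below $\gamma^2$ in every state.

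Constants $c,C>0$, and those implicit in $\asymp$, may depend on the problem, on $m$ and on the initial point. They never depend on $h$, $n$, time or the current $\eta$. Our measure of error is

$$\mathcal E_T=\frac1T\sum_{t=0}^{T}\|V_t-V^{\ell_t}\|_2^2 .$$

For untuned V-trace and small $h$, the limit points of $\mathbb E\,\mathcal E_T$ are of order $h$, uniformly in $n$ (Lemma 3). All proofs are in Section 6.

### 3.1 Slow self-tuning

**Theorem 1.** *Let $\kappa(\eta_0)<1$ and $\xi_{t+1}=\xi_t+\beta_ty_t$, where $\beta_t=\beta/(t+t_0)$ and $\beta>0$. For all $h\le c$ and $n\ge C$, the following hold with probability tending to one as $t_0\to\infty$.*

1. *Both $\liminf_T\mathcal E_T$ and $\limsup_T\mathcal E_T$ are $\asymp\min\{\sqrt h+1/n,\ h\kappa_1^n\}$.*
2. *$g_t\to1$.*
3. *If $n\ge h^{-1/2}$, then $\limsup_t|\kappa(\eta_t)-1|\le C\sqrt h$.*
4. *If $hn\kappa_1^n\le c$, then $\alpha_t\to0$ and $\lambda_t\to1$.*

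The proof splits the metagradient into a *push* and a *brake*. The push comes from the noise shared by the inner and outer targets. It has order one and favours larger weights. The brake comes from overshooting the outer target and has order $hU$. The two balance at $U\asymp1/h$, where the error $hS$ has order $\sqrt h+1/n$.

In particular, the error stays of order $1/n$ while $h$ decreases from $n^{-2}$ to $1/(n\kappa_1^n)$. Over this exponentially wide range, the metagradient offsets a smaller step size with noisier targets.

### 3.2 Self-tuning with Adam

**Theorem 2.** *Update the logits from $y_t$ by Adam (Kingma and Ba, 2015) with the settings of STAC: learning rate $10^{-3}$, $b_1=0.9$, $b_2=0.999$ and $\epsilon=10^{-4}$. For all $h\le c$, $n\ge C\log(1/h)$ and $T\ge C/h$,*

$$\mathbb E\,\mathcal E_T\ge c .$$

Theorems 1 and 2 also hold if $\lambda$, $g$ or both are frozen at 1. One simply omits those coordinates from the proofs.

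### 3.3 Self-tuning with a held-out batch

We now freeze $g=1$, so that an improvement cannot come from a smaller effective step size.

**Theorem 3.** *Let $q=0$. In the setting of Theorem 1, compute $G^{\mathrm o}$ in (2) from an independent batch. For all $h\le c$ and $n\ge C$, with probability tending to one as $t_0\to\infty$, both $\liminf_T\mathcal E_T$ and $\limsup_T\mathcal E_T$ are $\asymp h$.*

## 4 An example

Take one state, two actions, a uniform $\mu$, a deterministic $\pi$ and $\gamma=0.995$. Tune only $\alpha$, starting from $0.99$. Then $q=0$ and $\kappa=\gamma^2(2-\alpha)^2/2$, so the edge is at

$$\alpha^*=2-\sqrt2/\gamma\approx0.579 .$$

For $n\ge h^{-1/2}$, slow self-tuning settles within $O(\sqrt h)$ of $\alpha^*$, and the long-run errors compare as follows.

| Critic | Squared error |
|---|---|
| Untuned V-trace | $\asymp h$ |
| Slow self-tuning, held-out batch | $\asymp h$ |
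| Slow self-tuning, shared batch | $\asymp\sqrt h$ |
| Adam, shared batch | $\ge c$ in expectation |

The leak removes no bias here, and it improves the contraction rate of the mean update by only a constant factor.

## 5 Summary

With a shared batch, self-tuning raises the variance of leaky V-trace until overshooting stops it or the weights reach importance sampling. A smaller step size postpones overshooting and so admits more variance. This is consistent with the late decrease of $\alpha$ that Zahavy et al. report under an annealed learning rate, although our theorems do not cover their deep agent. In particular, we do not analyze a changing actor, a tuned discount or an inner RMSProp optimizer. Our bounds concern squared error, which is sensitive to rare large updates, and the $t_0$ needed in Theorems 1 and 3 depends on $h$ and $n$.

## References

- Benveniste, Métivier and Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
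- Bonnet, Midgley and Laterre (2022). Debiasing meta-gradient reinforcement learning by learning the outer value function. arXiv:2211.10550.
- Chen, Maguluri, Shakkottai and Shanmugam (2021a). A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567.
- Chen, Maguluri, Shakkottai and Shanmugam (2021b). Finite-sample analysis of off-policy TD-learning via generalized Bellman operators. arXiv:2106.12729.
- Espeholt et al. (2018). IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. ICML.
- Glynn and Iglehart (1989). Importance sampling for stochastic simulations. *Management Science* 35.
- Kingma and Ba (2015). Adam: A method for stochastic optimization. ICLR.
- Liu et al. (2022). A theoretical understanding of gradient bias in meta-reinforcement learning. arXiv:2112.15400.
- Metz et al. (2019). Understanding and correcting pathologies in the training of learned optimizers. ICML.
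- Rowland, Dabney and Munos (2020). Adaptive trade-offs in off-policy learning. AISTATS.
- Sutton (1992). Adapting bias by gradient descent: An incremental version of delta-bar-delta. AAAI.
- von Bahr and Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Vuorio et al. (2022). An investigation of the bias-variance tradeoff in meta-gradients. arXiv:2209.11303.
- Wang, Yuan, Wu and Ge (2021). Guarantees for tuning the step size using a learning-to-learn approach. arXiv:2006.16495.
- Xu, van Hasselt and Silver (2018). Meta-gradient reinforcement learning. arXiv:1805.09801.
- Zahavy et al. (2020). A self-tuning actor-critic algorithm. arXiv:2002.12928.

## 6 Analysis of self-tuned leaky V-trace

Let $\mathcal H_s$ be the history of a trajectory up to and including $x_s$, and let $\mathbb E_x$ condition on $x_0=x$. Summing over the batch, put

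$$X=\sum_i\sum_{s<n}W_s^i,\qquad Y=\sum_i\sum_{s<n}(s+1)W_s^i .$$

The three lemmas below hold uniformly over $\ell\in[0,1]$, $\lambda,g\in(0,1]$ and $n\ge2$.

### 6.1 Moments of the weights

**Lemma 1.**

*(a) $\mathbb E_xW_s^2\asymp\kappa^s$, and $\sum_{s<n}\mathbb E_x[W_s\partial_jW_s]\ge cU-CS$ for $j\in\{\ell,\lambda\}$.*

*(b) $\mathbb EX^2\le CS$ and $\mathbb E[XY]\le CU$. There is a constant $p\in(1,2)$ with $\mathbb EY^p\le C$.*

*(c) $\max(\sqrt U,U/n)\le S\le2\max(\sqrt U,U/n)$.*

*Proof.* (a) The matrices $Q=Q_\ell$ are irreducible and have a common support. By compactness, their Perron roots $\Lambda$ and normalized Perron vectors are bounded above and away from zero. Hence $Q^s\mathbf 1\asymp\Lambda^s$ entrywise, and

$$\mathbb E_xW_s^2=(\gamma\lambda)^{2s}(Q^{s+1}\mathbf 1)(x)\asymp\kappa^s .$$

For $j=\lambda$, the second claim follows from $\partial_\lambda W_s\ge sW_s$. For $j=\ell$, (A1) gives a state $x_*$ with $\mathbb E_{x_*}k_0>0$, so row $x_*$ of $\partial_\ell Q\ge0$ has sum at least $c$. Thus

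$$2\mathbb E_x[W_s\partial_\ell W_s]=(\gamma\lambda)^{2s}\sum_{i=0}^s\big(Q^i(\partial_\ell Q)Q^{s-i}\mathbf 1\big)(x)\ge c\kappa^s\sum_{i=0}^s\Lambda^{-i}Q^i(x,x_*).$$

Every state reaches $x_*$ in fewer than $|\mathcal X|$ steps. So any $|\mathcal X|$ consecutive terms of the last sum, starting at $i$, total at least $c\Lambda^{-i}(Q^i\mathbf 1)(x)\ge c$. The display is therefore at least $c\kappa^s\lfloor(s+1)/|\mathcal X|\rfloor$. Sum over $s$.

(b) Since $\mathbb E[\rho_s\mid\mathcal H_s]\le1$, we have $\mathbb E[W_sW_{s'}]\le C\gamma^{s'-s}\kappa^s$ for $s\le s'$. Summing gives the first two bounds, as pairs of distinct trajectories contribute at most $C$. Also $\mathbb EW_s^p\le\gamma^{sp}w_{\max}^{(p-1)(s+1)}$, which decays geometrically for $p$ close to 1. Minkowski's inequality gives the third bound.

(c) We have $U\le nS$ and $U=\sum_{s+s'<n}\kappa^{s+s'}\le S^2$. If $\kappa\le1$, then $S^2\le\sum_{s,s'<n}\kappa^{\max(s,s')}\le2U$. If $\kappa\ge1$, Chebyshev's sum inequality gives $U\ge nS/2$. ∎

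### 6.2 The push and the brake

The map $G^{\mathrm o}$ is affine. Write its linear part as $-A^{\mathrm o}$, a random matrix whose entries are bounded by $C$. Then $\Gamma_j=F_j(V)-hN_j(V)$, where

$$F_j(V)=\langle\partial_jG(V),G^{\mathrm o}(V)\rangle,\qquad N_j(V)=\langle\partial_jG(V),A^{\mathrm o}G(V)\rangle .$$

Because $k\le C\rho$, the weights satisfy

$$0\le\partial_\ell W_s\le C(s+1)W_s,\qquad 0\le\partial_\lambda W_s\le CsW_{s-1}, \tag{3}$$

with the convention $W_{-1}=1$. So the affine maps $G$, $\partial_jG$ and $G^{\mathrm o}$ have coefficients bounded by $CgX$, $CY$ and $C$. With $z=V-V^\ell$ and $Z=1+\|z\|^2$, in any fixed norm,

$$\begin{aligned}|F_j(V)|&\le CYZ,&\quad |F_j(V)-F_j(V^\ell)|&\le CY(\|z\|+\|z\|^2),\\ |N_j(V)|&\le CgXYZ,&\quad |N_j(V)-N_j(V^\ell)|&\le CXY(\|z\|+\|z\|^2).\end{aligned} \tag{4}$$

For $j=g$, we may replace $Y$ by $X$.

**Lemma 2.** *At $V=V^\ell$, for $j\in\{\ell,\lambda\}$:*

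*(a) $\mathbb EF_j\ge cg$ and $\mathbb EF_g\ge c$.*

*(b) $\mathbb EN_j\ge g^2(cU-CS)$. This also holds if $A^{\mathrm o}$ comes from an independent batch.*

*Proof.* Put $D_s=\partial_jW_s$ for $j\in\{\ell,\lambda\}$, and $D_s=W_s$ for $j=g$. Let $f=\sum_sD_s\delta_s$. At the fixed point, $\mathbb E[\rho_s\delta_s\mid\mathcal H_s]=0$ and $|\mathbb E[k_s\delta_s\mid\mathcal H_s]|\le q$. Since $u=\rho-\ell k$,

$$\mathbb E[W_s\delta_s\mid\mathcal H_s]=0,\qquad |\mathbb E[D_s\delta_s\mid\mathcal H_s]|\le qW_{s-1},\qquad |\mathbb E[W_s^{\mathrm o}\delta_s\mid\mathcal H_s]|\le q\gamma^s . \tag{5}$$

The same relations hold with $\bar\delta_s=\delta_s-\varepsilon_s$ in place of $\delta_s$.

(a) Apart from a factor $g$ when $j\ne g$, the quantity $m\,\mathbb EF_j$ equals

$$\nu\sum_s\mathbb E[D_sW_s^{\mathrm o}]+\sum_{s,s'}\mathbb E[D_s\bar\delta_sW_{s'}^{\mathrm o}\bar\delta_{s'}]+(m-1)\sum_xd(x)^2\,\mathbb E_xf\;\mathbb E_xe^{\mathrm o}.$$

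For $j=\ell,\lambda,g$, the first sum is at least $\mathbb Ek_0$, $\gamma^2\mathbb E[u_0^2u_1^2]$ and $\mathbb Eu_0^2$ respectively. All three are positive. The diagonal of the second sum is nonnegative. By (5), conditioning at the later index, its off-diagonal part is $O(q)$. The last sum is $O(q^2)$.

The display is thus at least $c_0\nu-C_0(q+mq^2)$, with $c_0,C_0$ independent of $m$ and of the noise. Taking $K=2C_0/c_0$ in (A2) proves (a).

(b) We have

$$N_j=\frac{g^2}{m^2}\sum_{i,i'}f^i\,A^{\mathrm o}(x_0^i,x_0^{i'})\,e^{i'} .$$

Each summand with $i\ne i'$ has absolute expectation at most $C\,\mathbb E|f|\,\mathbb E|e|\le C$. For $i=i'$, put $J=A^{\mathrm o}(x_0^i,x_0^i)$. Write $I_s=\mathbf 1\{x_s\ne x_0\}$. Each trajectory that starts at $x_0^i$ contributes to $mJ$ the amount

$$(1-\gamma)\sum_{s<n}W_s^{\mathrm o}+\sum_{s<n}W_s^{\mathrm o}(\gamma I_{s+1}-I_s)\ \ge\ (1-\gamma)u_0 .$$

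The inequality uses $I_0=0$ and $W_{s+1}^{\mathrm o}\le\gamma W_s^{\mathrm o}$. Hence $J\ge c$ whenever trajectory $i$ has a nonzero weight.

Now expand $\mathbb E[Jfe]=\sum_{s,s'}\mathbb E[JD_s\delta_sW_{s'}\delta_{s'}]$ along trajectory $i$. By Lemma 1(a), the diagonal is at least $c\nu\sum_s\mathbb E[D_sW_s]\ge cU-CS$.

For the remaining terms, let $J_s$ be $J$ with the terms of index at least $s$ in trajectory $i$ removed. It is determined by $\mathcal H_s$ and the other trajectories, and $|J-J_s|\le C\gamma^s$. By (3), replacing $J$ by $J_{\max(s,s')}$ changes the off-diagonal sum by at most

$$C\,\mathbb E\Big[X\sum_s\gamma^sD_s\Big]\le C\,\mathbb EX^2\le CS .$$

After this replacement, (5) shows that the terms with $s'>s$ vanish. Those with $s>s'$ are bounded in absolute value by $C\,\mathbb E[W_{s-1}W_{s'}]$, and so total at most $CS$.

If $A^{\mathrm o}$ comes from an independent batch, replace $J$ by its mean given $x_0^i$. This mean lies in $[c,C]$, and the same expansion applies. ∎

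### 6.3 The critic

The use of a smooth $p$-norm in place of the supremum norm follows Chen et al. (2021b).

**Lemma 3.** *Let $z^+=z+hG(V;\eta)$. There is a norm $\|\cdot\|$, independent of $h$, $n$ and $\eta$, such that for $h\le c$,*

$$\mathbb E\|z^+\|^2\le(1-chg)\|z\|^2+Ch^2g^2SZ,\qquad \mathbb E\|z^+\|_2^2\ge(1-Ch)\|z\|_2^2+ch^2g^2S .$$

*Proof.* We have $\mathbb EG=-gAz$, where, setting $W_n=0$,

$$(Az)(x)=d(x)\,\mathbb E_x\Big[\rho_0z(x)-\sum_{s=1}^n(\gamma W_{s-1}-W_s)z(x_s)\Big].$$

Since $\mathbb E_x\rho_0\le1$ and $\mathbb E[\gamma W_{s-1}-W_s\mid\mathcal H_s]\ge0$, the matrix $I-A$ is nonnegative. Row $x$ of $A$ sums to $d(x)(1-\gamma)\sum_s\mathbb E_xW_s\ge c$. So $\|I-A\|_\infty\le1-c$.

Let $\|\cdot\|$ be the $p'$-norm, with $p'\ge2$ so large that $|\mathcal X|^{1/p'}(1-c)\le1-c/2$. Then $\|\mathbb Ez^+\|\le(1-chg/2)\|z\|$. For a fixed vector $v$ and a centred random vector $R$, smoothness of this norm gives $\mathbb E\|v+R\|^2\le\|v\|^2+(p'-1)\mathbb E\|R\|^2$. Together with Lemma 1(b), this proves the first inequality.

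For the second, $\|\mathbb Ez^+\|_2\ge(1-Ch)\|z\|_2$. The reward noise alone contributes variance $h^2g^2\nu m^{-1}\sum_s\mathbb EW_s^2\ge ch^2g^2S$. ∎

From now on $\|\cdot\|$ is this norm, $z_t=V_t-V^{\ell_t}$, and $\mathbb E_t$ conditions on the batches before iteration $t$.

### 6.4 Proof of Theorem 1

In this proof, $L$ denotes constants that may depend on $h$, $n$ and $\beta$, but not on $t$ or $t_0$.

**Step 1: the sign of the drift.** By Lemmas 1 and 2 and (4), there are constants $c_1>0$ and $0<B_-<B_+$ with the following property. If $z=0$, $g\ge g_0/2$ and $hS\le c$, then

- $\mathbb E\Gamma_g\ge3c_1$;
- $\mathbb E\Gamma_\ell,\ \mathbb E\Gamma_\lambda\ge3c_1$ in the *low zone* $hU\le B_-$;
- $\mathbb E\Gamma_\ell,\ \mathbb E\Gamma_\lambda\le-3c_1$ in the *high zone* $hU\ge B_+$.

Let $\tau$ be the first time at which $g_t<g_0/2$ or $hU_t>2B_+$. For $t<\tau$, Lemma 1(c) gives $hS_t\le C(\sqrt h+1/n)$, which is as small as we need. The initial point lies in the low zone, since $U_0\le(1-\kappa(\eta_0))^{-2}$.

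The fixed point moves with $\ell_t$. Since $\|\xi_{t+1}-\xi_t\|\le L\beta_tZ_t$ and $V^\ell$ is Lipschitz in $\ell$, in either norm

$$\big|\|z_{t+1}\|^2-\|z_t^+\|^2\big|\le L\sqrt{Z_t}\min(1,\beta_tZ_t)\le L\sqrt{\beta_t}\,Z_t .$$

For large $t_0$ this is at most $h^3Z_t$, which both inequalities of Lemma 3 absorb. Put $R_t=\|z_t\|^2-\mathbb E_t\|z_{t+1}\|^2$, and define $R_t'$ likewise with the Euclidean norm. For $t<\tau$ we obtain

$$\|z_t\|^2\le ChS_t+\frac ChR_t,\qquad \|z_t\|_2^2\ge chS_t+\frac{R_t'}{Ch}. \tag{6}$$

By (4), $\mathbb E_t\Gamma_{t,j}$ differs from its value at $z=0$ by at most $C(\|z_t\|+\|z_t\|^2)\le c_1+C\|z_t\|^2$. By (6), this is at most $2c_1+CR_t/h$. So in each of the three cases above, with the corresponding sign,

$$\pm\mathbb E_t\Gamma_{t,j}\ge c_1-CR_t/h\qquad(t<\tau). \tag{7}$$

**Step 2: the fluctuations.** We use the summation by parts that is standard in stochastic approximation (Benveniste et al., 1990). For $t<\tau$ we have $Z_{t+1}\le LZ_t$ and $\mathbb E_tZ_{t+1}\le(1-ch)Z_t+L$. Hence

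$$\mathbb E_tZ_{t+1}^{1+\theta}\le L^\theta Z_t^\theta\big((1-ch)Z_t+L\big).$$

Choose $\theta\in(0,1)$ with $L^\theta(1-ch)<1$. Then $\sup_t\mathbb E[Z_t^{1+\theta};\,t\le\tau]\le L$.

Let $\phi_t$ be either $\beta_t$ or $\beta_t\sigma'(\xi_{t,j})$. We claim that the series

$$\sum_{t<\tau}\phi_t(\Gamma_{t,j}-\mathbb E_t\Gamma_{t,j}),\qquad \sum_{t<\tau}\phi_tR_t,\qquad \sum_{t<\tau}\phi_tR_t' \tag{8}$$

converge almost surely, and that their largest absolute partial sums tend to zero in probability as $t_0\to\infty$.

The first is a martingale. The $(1+\theta)$-th absolute moment of a martingale is at most twice the sum of those of its increments (von Bahr and Esseen, 1965). Here that sum is at most $L\sum_t\beta_t^{1+\theta}$, which is finite and tends to zero with $1/t_0$. Doob's inequality and the martingale convergence theorem give the claim.

The second series is a martingale of the same kind plus

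$$\sum_{t<\tau}\big(\phi_t\|z_t\|^2-\phi_{t+1}\|z_{t+1}\|^2\big)+\sum_{t<\tau}(\phi_{t+1}-\phi_t)\|z_{t+1}\|^2 .$$

The first sum telescopes, and $|\phi_{t+1}-\phi_t|\le L\beta_t^{1+\theta}Z_t^\theta$. Both sums are therefore controlled by

$$\mathbb E\sum_{t\le\tau}(\beta_tZ_t)^{1+\theta}\le L\sum_t\beta_t^{1+\theta},$$

which also controls the individual steps of $\xi$. The third series is treated in the same way.

Fix $\iota>0$. By (7) and the claim, with probability tending to one there are numbers $\iota_s\le\iota$, with $\iota_s\to0$, that have two properties. First, $\|\xi_{s+1}-\xi_s\|_\infty\le\iota_s$ for $s<\tau$. Second,

$$\pm(\xi_{t,j}-\xi_{s,j})\ge c_1h\sum_{i=s}^{t-1}\beta_i\sigma'(\xi_{i,j})-\iota_s \tag{9}$$

whenever $s\le t\le\tau$ and the corresponding case of Step 1 applies throughout $[s,t)$. We work on this event.

**Step 3: the metaparameters.** For fixed $n$, $U$ is a nondecreasing, uniformly continuous function of $(\xi_\ell,\xi_\lambda)$. During a stay in the high zone that begins at time $s$, neither logit exceeds its value at time $s-1$ by more than $\iota_{s-1}+\iota_s$. Also $\xi_{t,g}\ge\xi_{0,g}-\iota$. For small $\iota$, it follows that $\tau=\infty$.

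Every stay in the high zone ends. Otherwise both logits would be bounded above. They would also be bounded below, because in this zone $\kappa$ exceeds a number larger than $\gamma^2$. Then $\sigma'$ would be bounded away from zero, contradicting (9) and $\sum_t\beta_t=\infty$. Since $\iota_s\to0$, we get $\limsup hU_t\le B_+$.

Likewise, if every stay in the low zone ends, then $\liminf hU_t\ge B_-$. If one never ends, (9) shows that each logit has a limit in $(-\infty,\infty]$ and that this limit cannot be finite. Then $\ell_t,\lambda_t\to1$. The same argument always gives $g_t\to1$, which is part 2. Writing $U_{\max}\asymp n\kappa_1^n$ for the value of $U$ at $\kappa_1$, we have shown

$$\min(B_-,hU_{\max})\le\liminf hU_t\le\limsup hU_t\le\min(B_+,hU_{\max}). \tag{10}$$

If $hU_{\max}\le B_-$, the iterates never leave the low zone. This proves part 4.

If $n\ge h^{-1/2}$, then $hU_{\max}\ge B_-$, so every limit point has $B_-\le hU\le B_+$. When $\kappa<1$, the bound $U\le(1-\kappa)^{-2}$ gives $1-\kappa\le C\sqrt h$. When $\kappa\ge1$, the bounds $(n/2)^2\kappa^{\lfloor n/2\rfloor}\le U\le B_+n^2$ give $\kappa-1\le C/n\le C\sqrt h$. This proves part 3.

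**Step 4: the error.** By (8) with $\phi_t=\beta_t$ and Kronecker's lemma, the time averages of $R_t$ and $R_t'$ tend to zero. By (6), the limit points of $\mathcal E_T$ therefore lie between $c\liminf hS_t$ and $C\limsup hS_t$. By (10) and Lemma 1(c), both are of order

$$\sqrt{hB}+B/n,\qquad B=\min(1,hn\kappa_1^n).$$

If $B<1$, this has order $h\kappa_1^n$, which is below $1/n$. If $B=1$, it equals $\sqrt h+1/n$. In that case $h\kappa_1^n\ge1/n$ and $h\kappa_1^n\ge\sqrt{h\kappa_1^n/n}\ge c\sqrt h$. This proves part 1. ∎

### 6.5 Proof of Theorem 2

Suppose that $\mathbb E\,\mathcal E_T\le\zeta\le1$ for some $T\ge1/h$. Write $\mathrm{Av}[\cdot]=T^{-1}\sum_{s<T}\mathbb E[\cdot]$. Terms $o(1)$ vanish as $h\to0$, uniformly over such $T$ and over $n$. Fix a coordinate $j$ and omit it from the notation.

**Step 1: a potential for the logit.** With $\beta=10^{-3}$, Adam takes the step $\Delta_t=\xi_{t+1}-\xi_t=\beta M_t/(\sqrt{v_t}+\epsilon)$, where

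$$M_t=\frac{1-b_1}{1-b_1^{t+1}}\sum_{s\le t}b_1^{t-s}y_s,\qquad v_t=\frac{1-b_2}{1-b_2^{t+1}}\sum_{s\le t}b_2^{t-s}y_s^2 .$$

Cauchy–Schwarz gives $|M_t|\le[(1-b_2)(1-b_1^2/b_2)]^{-1/2}\sqrt{v_t}\le80\sqrt{v_t}$. So $|\Delta_t|\le\min(0.08,\,C\sqrt{v_t})$.

Let $\Psi_t=e^{-\xi_t}$ and $\chi(x)=(1-e^{-x})/x$, with $\chi(0)=1$. Exchanging the order of summation,

$$\Psi_0-\Psi_T=\sum_{t<T}\Psi_t\chi(\Delta_t)\Delta_t=\sum_{s<T}\Psi_sy_s\omega_s,$$

$$\omega_s=\beta\sum_{t=s}^{T-1}\frac{(1-b_1)b_1^{t-s}}{1-b_1^{t+1}}\cdot\frac{e^{\xi_s-\xi_t}\chi(\Delta_t)}{\sqrt{v_t}+\epsilon}.$$

Since $\Psi_s\sigma'(\xi_s)=(1-\eta_s)^2$ and $\Psi_T>0$,

$$\mathrm{Av}\big[(1-\eta_s)^2\Gamma_s\omega_s\big]\le\frac{\Psi_0}{hT}. \tag{11}$$

**Step 2: the weights $\omega_s$.** For $t\ge s$ we have $\sqrt{v_t}+\epsilon\ge c\,b_2^{(t-s)/2}(1+|y_s|)$. Also $b_1e^{0.08}<\sqrt{b_2}$. So the series for $\omega_s$ is dominated by a geometric one, and

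$$0\le\omega_s\le\frac C{1+|y_s|}. \tag{12}$$

By (4), $|y_s|^{1/2}\le C\sqrt h\,(1+Y_s)\sqrt{Z_s}$, so $\mathrm{Av}[|y_s|^{1/2}]\le C\sqrt h$. Since $v_t^{1/4}\le C\sum_{s\le t}b_2^{(t-s)/4}|y_s|^{1/2}$, we also have $\mathrm{Av}[v_s^{1/4}]\le C\sqrt h$.

Take $s$ uniformly at random below $T$. For each fixed lag $i$, both $v_{s+i}$ and $\Delta_{s+i}$ tend to zero in probability, while $s$ and $T-s$ tend to infinity in probability. By domination, $\omega_s\to\beta/\epsilon$ in probability. By (12), this convergence holds in every finite moment.

**Step 3: the brake is negligible.** Let $F_s^0$ be the push at iteration $s$ evaluated at $V^{\ell_s}$, and let $O_s=\{hg_sY_s>1\}$. We make one exception. Fix a constant $c_2>0$ such that $\kappa\le(1+\gamma^2)/2$ whenever $\min(\ell,\lambda)<c_2$. If $j\in\{\ell,\lambda\}$ and $\eta_s<c_2$, we take $O_s$ to be empty.

Outside the exceptional case, $\Psi_sg_s\le C$. By (12), the integrand in (11) is at most $C\Psi_s/h$ in absolute value. By Lemma 1(b), $O_s$ has conditional probability at most $C(hg_s)^p$. So these events contribute $O(h^{p-1})$ to (11).

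On the complement of $O_s$, write $\Gamma_s=F_s^0+(F_s-F_s^0)-hN_s$ and bound each term.

- By (4), $h|N_s|\le Chg_sY_s^2Z_s\le Ch^{p-1}Y_s^pZ_s$. In the exceptional case $U\le C$, and we use $\mathbb E_s[h|N_s|]\le ChZ_s$ instead. This term contributes $O(h^{p-1})$.
- By (4) and Cauchy–Schwarz, $F_s-F_s^0$ contributes $O(\sqrt\zeta)$.
- The variables $F_s^0$ are bounded in $L^p$. By Hölder's inequality, restoring $O_s$ and replacing $\omega_s$ by $\beta/\epsilon$ changes their contribution by $o(1)$.

We can now take the conditional expectation of $F_s^0$ and apply Lemma 2(a). Adding the three coordinates, (11) gives

$$\mathrm{Av}\big[(1-g_s)^2+g_s(1-\ell_s)^2+g_s(1-\lambda_s)^2\big]\le C\Big(\sqrt\zeta+\frac1{hT}\Big)+o(1).$$

**Step 4: contradiction.** Take $\zeta$ to be a small constant, $hT\ge C$ and $h$ small. By Markov's inequality and continuity of $\kappa$, the event $\{g_s\ge1/2,\ \kappa(\eta_s)\ge\sqrt{\kappa_1}\}$ has average probability at least $1/2$. On this event, Lemma 3 gives $\mathbb E_s\|z_s^+\|_2^2\ge ch^2\kappa_1^{n/2}$. The fixed points are bounded, so $\|z_{s+1}\|_2^2\ge\frac12\|z_s^+\|_2^2-C$. Hence

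$$\mathbb E\,\mathcal E_T\ge ch^2\kappa_1^{n/2}-C .$$

For $n\ge C\log(1/h)$ this exceeds 1, contradicting $\mathbb E\,\mathcal E_T\le\zeta$. ∎

### 6.6 Proof of Theorem 3

With independent batches, $\mathbb EF_j(V)=\langle\mathbb E\,\partial_jG(V),\mathbb EG^{\mathrm o}(V)\rangle$. Both factors are affine with bounded slope. Because $q=0$, both vanish at $V^\pi$ by (5). Thus $|\mathbb EF_j(V)|\le C\|z\|^2$. Lemma 2(b), (4) and Young's inequality give

$$\mathbb EN_j(V)\ge cU-CS-CU\|z\|^2 .$$

Let $\tau$ be the first time at which $U_t>2B$, for a constant $B$ to be chosen, and take $h\le c/B$. Then (6) holds for $t<\tau$, and for $j\in\{\ell,\lambda\}$,

$$-\mathbb E_t\Gamma_{t,j}\ge h(cU_t-CS_t)-CR_t/h,$$

with constants independent of $B$. By Lemma 1(c), we can choose $B>(1-\kappa(\eta_0))^{-2}$ so that $cU-CS\ge1$ whenever $U\ge B$ and $n\ge C$.

This is (7) for the high zone $\{U\ge B\}$, with $h$ in place of $c_1$. Step 2 of Section 6.4 and the first paragraph of its Step 3 then show that $\tau=\infty$ with probability tending to one. On that event $1\le S_t\le2B$ for all $t$. Averaging (6), as in Step 4 of Section 6.4, completes the proof. ∎
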